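# Which Graphs Estimate Rényi Information? An Isoperimetric Criterion for Transitive Graphs and Orders $1-1/d<\alpha<1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean graph optimization estimates the Rényi entropy of a density on $[0,1]^d$ from the cheapest way to draw a graph of a given kind on the sample. Run on ranks, it estimates Rényi information. We ask which graphs may be used, for $d\ge2$ and orders $1-1/d<\alpha<1$. For any sequence of vertex-transitive graphs, of any degree, we show that the estimator calibrated on the uniform distribution is strongly consistent for every density if and only if the sum $\sum_{k\le n/2}k^{-\alpha}\varphi_n(k)$ is carried by its terms with $k=o(n)$. Here $\varphi_n$ is the edge-isoperimetric profile. When the condition fails, the asymptotic error can be arbitrarily large. In this range of $\alpha$, the Beardwood–Halton–Hammersley theorem thus extends from the cycle to an exactly described class of transitive graphs. The proof rests on a theorem for arbitrary graph systems with bounded degrees and a growth bound, which identifies their worst-case asymptotic bias in both directions. That theorem fails for $\alpha<1-1/d$.

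## 1 Introduction

The length of a short network through a sample reflects how spread out the sample is. Beardwood, Halton and Hammersley (1959) made this precise for the shortest tour, and Hero and Michel (1999) turned limit theorems of this kind into estimators of Rényi entropy. Póczos, Kirshner and Szepesvári (2010) applied them to the ranks of the data and obtained REGO, an estimator of Rényi information.

REGO is defined for an arbitrary system of graphs, and its authors' perturbation lemma applies to any system with $O(n)$ edges. Its consistency, however, was established for three systems: tours, spanning trees and nearest-neighbor graphs. This leaves open what it is about a graph that makes it measure entropy. Would a square grid do, or a five-dimensional torus, a hypercube, or an expander?

We study this question for $1-1/d<\alpha<1$. The range contains the orders close to one that are used to approximate Shannon information.

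Our first result concerns any graph system with bounded degrees that obeys a growth bound. We attach two numbers to it, both defined on uniform samples only. One is the cost of the cheapest small fragment that can be cut out of a member. The other is the cost of a member that has been cut into many pieces. These are exactly the best constants in the lower and upper Beardwood–Halton–Hammersley (BHH) bounds over all densities. The BHH formula therefore holds if and only if the two numbers agree.

Our second and main result settles the question for vertex-transitive graphs, with no assumption on degree or growth. Consistency is equivalent to one condition on the isoperimetric profile. The $m$-dimensional torus satisfies it exactly when $\alpha\ge1-1/m$, and the $r$-th power of the cycle exactly when $r=o(n)$. Hypercubes and expanders never do.

Section 2 fixes notation and reviews the existing methods, and Section 3 describes the estimator. The theorems are proved in Section 4 and applied in Section 5. Section 6 lists what remains open.

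## 2 Problem Setup

Let $d\ge2$ and put $q=1-\alpha$ and $p=dq$. Except in Section 4.3 we assume $1-1/d<\alpha<1$, so that $0<p<1$ and $\alpha>1/2$. Constants $C$ depend only on $d$ and $\alpha$.

For a density $f$ on $[0,1]^d$, the Rényi entropy is $H_\alpha(f)=q^{-1}\log\int f^\alpha$. We write $f(Q)=\int_Qf$. If $\mathbf X$ has a density on $\mathbb R^d$ and marginal distribution functions $F_j$, then $\mathbf Z=(F_1(X_1),\dots,F_d(X_d))$ has a density $c$, the copula density. The Rényi information is $I_\alpha(\mathbf X)=-H_\alpha(c)$. Samples such as $\mathbf X_{1:n}$ are i.i.d., and $\mathbf U$ always denotes uniform points in $[0,1]^d$.

A *graph* $G$ is a finite set of nodes with symmetric weights $w_{uv}\ge0$. For a set $S$ of nodes, $G[S]$ is the induced graph and $\partial S=\sum_{u\in S,v\notin S}w_{uv}$. If $G$ has $n$ nodes, its cost on the points $x_{1:n}$ is

$$L(G,x_{1:n})=\min_\pi\sum_{\{u,v\}}w_{uv}\,\|x_{\pi(u)}-x_{\pi(v)}\|^p,$$

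where $\pi$ runs over bijections from the nodes to $\{1,\dots,n\}$. A *system* assigns to each $n$ in an infinite set a finite nonempty set $\mathfrak G_n$ of graphs on $n$ nodes. We put $L(\mathfrak G_n,x)=\min_{G\in\mathfrak G_n}L(G,x)$. The BHH formula is the statement

$$n^{-\alpha}L(\mathfrak G_n,\mathbf X_{1:n})\to\gamma\int f^\alpha\quad\text{a.s.}\tag{1}$$

There are two established routes to (1). One combines geometric subadditivity with a superadditive boundary functional (Steele, 1981; Redmond and Yukich, 1996; Yukich, 1998). The other, stabilization, requires the optimal graph to be determined locally (Penrose and Yukich, 2003). Both give sufficient conditions, to be checked problem by problem. Neither applies directly to a prescribed graph such as a grid. The part of a grid that lands in a subcube is not a grid, and the optimal placement is not known to be local.

## 3 The Estimator

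### 3.1 Step 1: Ranks

Let $n\hat Z_{tj}$ be the rank of $X_{tj}$ among $X_{1j},\dots,X_{nj}$. The points $\hat{\mathbf Z}_{1:n}$ stand in for the unobserved copula sample $\mathbf Z_{1:n}$.

### 3.2 Step 2: Optimization over a General Graph System

Put $\Lambda_n=\mathbb E L(\mathfrak G_n,\mathbf U_{1:n})$ and

$$\hat I_n=-\frac1q\log\frac{L(\mathfrak G_n,\hat{\mathbf Z}_{1:n})}{\Lambda_n}.$$

**Rationale** When (1) holds with $\gamma>0$ for one of the systems considered below, $\Lambda_n\sim\gamma n^\alpha$ and $\hat I_n$ is asymptotically the same as REGO. Dividing by $\Lambda_n$ also admits graphs whose cost has another order of magnitude.

**Previous work** Formula (1) is known for tours, spanning trees and matchings (Steele, 1988; Yukich, 1998) and for generalized nearest-neighbor graphs (Pál et al., 2010). Póczos et al. (2010) and Pál et al. (2010) transferred it to ranks for $d\ge3$ and $\alpha>1/2$. Frieze and Pegden (2017) compare the constants of several systems, including factors of a fixed graph. Mitsche and Penrose (2021) give sufficient conditions for related laws of large numbers. Upper bounds on placement cost in terms of cut sizes go back to Donath (1979). We know of no earlier necessary and sufficient condition for (1), and of no proof of (1) for the two-dimensional grid.

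Our proofs borrow several devices: space-filling curves (Platzman and Bartholdi, 1989), randomly shifted grids (Arora, 1998), recursive matching of boxes (Ajtai et al., 1984), partitioning by repeated random covers (Kleinberg and Tardos, 2002), and the exhaustion argument for equidecomposability from ergodic theory (Hopf, 1932).

## 4 Theory

We first treat general systems and then transitive graphs. The last part concerns the range of $\alpha$. We use the following bound repeatedly. If $h_k>0$ and $h_{k+1}\le\rho h_k$ with $\rho<1$, then

$$\sum_kh_k^p\min(1,t/h_k)\le C_\rho\,t^p.\tag{2}$$

It follows by splitting the sum at $h_k=t$, and it requires $p<1$.

### 4.1 General systems

Let

$$A(G)=\min_\pi\sum_{\{u,v\}}w_{uv}\,|\pi(u)-\pi(v)|^q$$

be the cost of the best linear arrangement of $G$. Call $G$ *$M$-tame* if all weighted degrees are at most $M$ and $A(G[S])\le M|S|$ for every $S$. Induced subgraphs inherit this property. A system is *tame* if all its members are $M$-tame for one $M$.

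Tameness holds for unweighted graphs of bounded degree whose $k$-node subgraphs have balanced separators of size $O(k^\beta)$ with $\beta<\alpha$. Indeed, order the nodes by recursive separation. A split of $k$ nodes costs $O(k^{\beta-\alpha})$ per node, and these costs sum geometrically. This covers cycles, bounded-degree trees and planar graphs (Lipton and Tarjan, 1979), and nearest-neighbor graphs in $\mathbb R^d$, for which $\beta=1-1/d$ (Miller et al., 1997). The three systems of REGO are therefore tame once the members that are never optimal on distinct points are discarded.

We now define the two constants. For $N\sim\mathrm{Bin}(n,\theta)$, the *fragment cost* is

$$F_n(\theta,\lambda)=\frac1{(\theta n)^\alpha}\,\mathbb E\min_{G\in\mathfrak G_n,\ |S|=N}\big\{L(G[S],\mathbf U_{1:N})+\lambda\,\partial S\big\}.$$

Next give $n$ uniform points independent uniform labels in $\{1,\dots,m\}$, and let $\mathbf U^{(i)}$ be the $N_i$ points with label $i$. The *partition cost* is

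$$P_n(m,\lambda)=\frac1{m(n/m)^\alpha}\,\mathbb E\min\sum_{i=1}^m\big\{L(G[S_i],\mathbf U^{(i)})+\lambda\,\partial S_i\big\},$$

where the minimum is over $G\in\mathfrak G_n$ and partitions of its nodes with $|S_i|=N_i$. Fix any $\lambda_0\ge d^{p/2}$ and put

$$\gamma_-=\liminf_{\theta\to0}\,\liminf_nF_n(\theta,\lambda_0),\qquad\gamma_+=\liminf_{m\to\infty}\,\sup_{\lambda>0}\,\limsup_nP_n(m,\lambda).$$

**Theorem 1.** *Let $d\ge2$ and $1-1/d<\alpha<1$, and let the system be tame. For a sample from any density $f$ on $[0,1]^d$, almost surely*

$$\gamma_-\int f^\alpha\le\liminf_n\frac{L(\mathfrak G_n,\mathbf X_{1:n})}{n^\alpha}\le\limsup_n\frac{L(\mathfrak G_n,\mathbf X_{1:n})}{n^\alpha}\le\gamma_+\int f^\alpha.$$

*Both constants are the best possible, so $\gamma_-$ does not depend on $\lambda_0$. In particular, (1) holds for every $f$ if and only if $\gamma_-=\gamma_+=\gamma$. If this is so and $\gamma>0$, then $\hat I_n\to I_\alpha(\mathbf X)$ almost surely for every $\mathbf X$ with a density.*

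The proof uses three lemmas. The first is a growth bound.

**Lemma 1.** *If $x_{1:n}$ lie in a cube of side $\ell$, then $L(G,x_{1:n})\le C\ell^pn^{-q}A(G)$. For an $M$-tame graph this is at most $CM\ell^pn^\alpha$.*

*Proof.* Running the Hilbert curve forth and back gives a 1-periodic map $g$ onto the cube with $\|g(s)-g(t)\|\le C\ell|s-t|^{1/d}$. Choose preimages $t_1\le\dots\le t_n$ of the points in $[0,1)$, and set $t_{i+n}=t_i+1$. Let $\pi$ attain $A(G)$, and place node $u$ at $g(t_{\pi(u)+j})$ with $j$ uniform in $\{1,\dots,n\}$. The mean of $|t_{\pi(u)+j}-t_{\pi(v)+j}|$ is $|\pi(u)-\pi(v)|/n$. Jensen's inequality finishes the proof. □

The second lemma removes the randomness and the ranks. It includes the case $d=2$.

**Lemma 2.** *For a tame system, almost surely $L(\mathfrak G_n,\mathbf X_{1:n})-\mathbb EL(\mathfrak G_n,\mathbf X_{1:n})=o(n^\alpha)$ for every sample in $[0,1]^d$. If $\mathbf X$ has a density, then almost surely $L(\mathfrak G_n,\hat{\mathbf Z}_{1:n})-L(\mathfrak G_n,\mathbf Z_{1:n})=o(n^\alpha)$.*

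*Proof.* Moving one point changes $L$ by at most $Md^{p/2}$. The bounded differences inequality (McDiarmid, 1989) and the Borel–Cantelli lemma give deviations $O(\sqrt{n\log n})=o(n^\alpha)$.

Given $Z_{sj}$ and $Z_{tj}$, the number $n|\hat Z_{sj}-\hat Z_{tj}|-1$ is $\mathrm{Bin}(n-2,|Z_{sj}-Z_{tj}|)$. Fix $\varepsilon>0$, and write $e=\mathbf Z_s-\mathbf Z_t$ and $\hat e=\hat{\mathbf Z}_s-\hat{\mathbf Z}_t$. By Bernstein's inequality and a union bound, almost surely for all large $n$ and all $s,t$,

$$\|\hat e-e\|\le\varepsilon\|e\|+C_\varepsilon\frac{\log n}n.$$

Since $p<1$, the cost of any placement changes by at most $\varepsilon^p$ times itself, plus $O(n^{1-p}\log^pn)$. The last term is $o(n^\alpha)$ because $p>q$. Apply Lemma 1 and let $\varepsilon\to0$. □

The third lemma takes the place of the smoothness axiom of the classical theory. A tour can give up a few points in one region and absorb others elsewhere. A prescribed graph cannot, so we deform the whole placement.

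**Lemma 3.** *For every $\varepsilon>0$ there is a $\delta>0$ with the following property. Let $f,g$ be densities on $[0,1]^d$ with $\|f-1\|_1\le\delta$ and $\|g-1\|_1\le\delta$. For each $s$, samples $\mathbf X_{1:s}$ from $f$ and $\mathbf Y_{1:s}$ from $g$ can be coupled so that almost surely, for all $M$-tame graphs $H$ on $s$ nodes,*

$$\mathbb E\big[L(H,\mathbf Y_{1:s})\mid\mathbf X_{1:s}\big]\le(1+\varepsilon)L(H,\mathbf X_{1:s})+\varepsilon Ms^\alpha.$$

*Proof.* Fix $0<\eta\le1/(4d)$ and an integer $J$.

*Two trees of boxes.* Start from the unit cube. Cut each box perpendicularly to a longest side, at an independent uniform point of the middle third of that side. All boxes have aspect ratio at most 3, and a child has between $1/3$ and $2/3$ of its parent's volume.

Each box $R$ gets a partner $R'$ with $g(R')=f(R)$. The root is its own partner. When $R$ is cut, cut $R'$ in the same direction so that the masses of corresponding children agree. Let $T_R$ be the coordinatewise nondecreasing affine map from $R$ onto $R'$, with slopes $a_1(R),\dots,a_d(R)$. Call $R$ *good* if $|a_i(R)-1|\le\eta$ for all $i$, and *bad* otherwise.

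*Bad boxes are rare.* Fix the tree, and let $R_k$ be the box of generation $k$ that contains a uniform point. Each $a_i(R_k)$ is a martingale, and so is

$$m_k=\prod_ia_i(R_k)=\mathrm{vol}(R_k')/\mathrm{vol}(R_k).$$

Since $g(R')=f(R)$, summing over generation $k$ gives $\mathbb E|m_k-1|=\sum|\mathrm{vol}(R')-\mathrm{vol}(R)|\le2\delta$.

Let $\sigma$ be the first $k$ for which $R_k$ is bad. Up to time $\sigma$ we have $m_k\le6$. Only one slope changes at each step, so up to time $\sigma$ the increments of $a_i$ are at most twice those of $m$ in absolute value. Hence

$$\mathbb E(a_i(R_{k\wedge\sigma})-1)^2\le4\,\mathbb E(m_{k\wedge\sigma}-1)^2\le20\,\mathbb E|m_k-1|\le40\delta.$$

The union of all bad boxes therefore has volume at most $40d\delta/\eta^2$. Take $\delta$ so small that $v=3^J\cdot40d\delta/\eta^2<1$. Then all boxes of generations $0,\dots,J$ are good.

*Stopping.* Choose $j$ uniformly in $\{1,\dots,J\}$, independently of the tree, and call generations $j,j+J,j+2J,\dots$ *checkpoints*. Among the checkpoint boxes that have a bad descendant within the next $J$ generations, call the maximal ones *terminal*. Every bad box lies strictly inside a terminal box, so terminal boxes and their ancestors are good. Each terminal box contains a bad box with at least $3^{-J}$ of its volume. The terminal boxes thus have total volume at most $v$.

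*The coupling.* If $\mathbf X_i$ lies in a terminal box $R$, draw $\mathbf Y_i$ independently from $g$ conditioned on $R'$. Otherwise all boxes containing $\mathbf X_i$ are good, and their partners shrink to a point, which we take as $\mathbf Y_i$. If this rule is stopped at generation $k$, by drawing from $g$ conditioned on the current partner, the result has law $g$. It converges to $\mathbf Y_i$ as $k\to\infty$. So, given the tree and $j$, the $\mathbf Y_i$ are i.i.d. with density $g$.

*The cost.* Take an optimal placement of $H$ on $\mathbf X_{1:s}$ and move each node from $\mathbf X_i$ to $\mathbf Y_i$. For each terminal box $R$, rearrange its $N_R$ nodes optimally on their new points. By Lemma 1 and Hölder's inequality, the edges inside terminal boxes now cost at most

$$CM\sum_R\mathrm{vol}(R)^qN_R^\alpha\le CMv^qs^\alpha.$$

Consider any other edge, with old endpoints $x,y$ and new endpoints $x',y'$. Let $R$ be the smallest box containing $x$ and $y$. Let $t\in\{1,\dots,J\}$ be the number of generations from $R$ to the next checkpoint.

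The affine maps of a good box $P$ and of a good child agree at a corner, so they differ on the child by at most $2\eta\operatorname{diam}P$. Sum this bound down the chain of boxes containing $x$. If the chain reaches a terminal box, stop there and add the diameter of its partner. This gives

$$\|x'-T_Rx\|\le C\big(\eta+(2/3)^{t/d}\big)\operatorname{diam}R,$$

and likewise for $y$. Therefore

$$\|x'-y'\|^p\le(1+\eta)^p\|x-y\|^p+C\big(\eta^p+(2/3)^{tq}\big)(\operatorname{diam}R)^p.$$

We add the right side over all edges and take expectations. The variable $t$ is uniform and independent of the tree, so $\mathbb E(2/3)^{tq}\le C/J$. The cut of a box of diameter $h$ separates $x$ from $y$ with probability at most $\min(1,C\|x-y\|/h)$. Applying (2) along the boxes containing $x$ gives $\mathbb E(\operatorname{diam}R)^p\le C\|x-y\|^p$.

The expected new cost is thus at most $(1+C\eta^p+C/J)L(H,\mathbf X_{1:s})+CMv^qs^\alpha$. Choose $\eta$ and $J$ first, and then $\delta$. □

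*Proof of Theorem 1.* By Lemma 2 it suffices to study $\mathbb EL$, where $L=L(\mathfrak G_n,\mathbf X_{1:n})$. Fix $\varepsilon>0$ and take $\delta$ from Lemma 3. Extend $f$ by zero outside the unit cube. Call a cube $Q$ *flat* if $f(Q)>0$ and

$$\int_Q\big|f-f(Q)/\mathrm{vol}(Q)\big|\le\delta f(Q).$$

After rescaling, Lemma 3 compares a sample from $f$ conditioned on a flat cube with a uniform sample, in either direction.

*Lower bound.* We may assume $\gamma_->0$. Let $0<\gamma'<\gamma_-$ and $\varepsilon M<\gamma'$. For a grid of side $h$, let $f_h$ be the cell average of $f$. As $h\to0$, uniformly over shifts of the grid, $\|f-f_h\|_1\to0$ and $\max_Qf(Q)\to0$. The cells that are not flat have total mass at most $\|f-f_h\|_1/\delta$. So there is a $k_0$ such that every grid with $h\le2^{-k_0}$ satisfies

$$\sum_{Q\text{ flat}}h^pf(Q)^\alpha=\sum_{Q\text{ flat}}\int_Qf_h^\alpha\ge\int f^\alpha-\varepsilon,$$

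and also $\liminf_nF_n(f(Q),\lambda_0)\ge\gamma'$ for each flat $Q$.

Choose $h=2^{-k}$ with $k$ uniform in $\{k_0,\dots,k_0+J-1\}$, and shift the grid uniformly. In an optimal placement, let $S_Q$ be the set of nodes placed in $Q$. An edge of length $t$ joins different cells with probability at most $\min(1,\sqrt d\,t/h)$. By (2), the average over the grid of

$$\sum_Q\big\{L(G[S_Q],\mathbf X_{1:n}\cap Q)+\lambda_0h^p\,\partial S_Q\big\}$$

is at most $(1+C\lambda_0/J)L$.

Bound the term of a flat cell from below by its minimum over all $G\in\mathfrak G_n$ and all $S$ of the same size. With $\theta=f(Q)$, Lemma 3 shows that its expectation is at least

$$(1+\varepsilon)^{-1}h^p(\theta n)^\alpha\big(F_n(\theta,\lambda_0)-\varepsilon M\big).$$

Fatou's lemma over the random grid now gives

$$(1+\varepsilon)(1+C\lambda_0/J)\liminf_n\frac{\mathbb EL}{n^\alpha}\ge(\gamma'-\varepsilon M)\Big(\int f^\alpha-\varepsilon\Big).$$

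Let $J\to\infty$, then $\varepsilon\to0$, then $\gamma'\to\gamma_-$.

*Upper bound.* We claim that for all large $m$ we can write $f=m^{-1}\sum_{i\le m}f_i$ with densities $f_i$ as follows. For some $m'\ge(1-\varepsilon)m$, each $f_i$ with $i\le m'$ is $f$ conditioned on a flat cube of side $\ell_i$, and

$$\sum_{i\le m'}\ell_i^p\le m^\alpha\Big(\int f^\alpha+\varepsilon\Big).\tag{3}$$

To see this, take a small $\eta$ and a histogram density $g$ with $\|f-g\|_1\le\eta^2$. Pack the cells where $g>0$ with disjoint cubes, each of $g$-mass $1/((1-\eta)m)$. For large $m$ they cover $g$-mass at least $1-\eta$. Keep the cubes with $\int_Q|f-g|\le\eta g(Q)$, which discards $g$-mass at most $\eta$.

The kept cubes satisfy $f(Q)\ge1/m$, are flat if $\eta$ is small, and number at least $(1-3\eta)m$. They also satisfy $\ell^p\le m^\alpha\int_Qg^\alpha$, and $\int g^\alpha\le\int f^\alpha+\eta^{2\alpha}$. This proves (3). The remainder $f-m^{-1}\sum_{i\le m'}f_i$ is nonnegative and supplies the other $f_i$.

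Generate the sample by drawing a uniform label $i$ and then a point from $f_i$. For $i\le m'$, couple the points of label $i$ to $\mathbf U^{(i)}$ by Lemma 3, independently over $i$ and with the uniform sample as the source. Given $G$ and a partition with $|S_i|=N_i$, place $S_i$ optimally on the points of label $i$ for $i\le m'$. Place all other nodes together by Lemma 1. Edges between parts have length at most $\sqrt d$.

Put $a_i=\ell_i^p$ for $i\le m'$ and $a_i=0$ otherwise, and let

$$W(a)=\mathbb E\min\sum_{i\le m}\big\{a_iL(G[S_i],\mathbf U^{(i)})+d^{p/2}\partial S_i\big\}.$$

Choosing $G$ and the partition to attain this minimum, we get

$$\mathbb EL\le(1+\varepsilon)W(a)+\varepsilon M(n/m)^\alpha\sum_ia_i+CM(\varepsilon n)^\alpha.$$

The function $W$ is concave and symmetric. Replacing each $a_i$ by the average $\bar a$ can therefore only increase it, so

$$W(a)\le\bar a\,m(n/m)^\alpha P_n(m,d^{p/2}/\bar a).$$

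Choose a large $m$ with $\sup_\lambda\limsup_nP_n(m,\lambda)\le\gamma_++\varepsilon$, use (3), and let $\varepsilon\to0$.

*Sharpness of $\gamma_-$.* Let $f=\theta+(1-\theta)r^{-d}\mathbf 1_{[0,r]^d}$. Put the best fragment on the points of the uniform component and the other nodes in the small cube. Then $\mathbb EL\le(\theta n)^\alpha F_n(\theta,\lambda_0)+CMr^pn^\alpha$, while $\int f^\alpha\ge\theta^\alpha$. Letting $r\to0$ shows that no valid lower constant exceeds $\liminf_nF_n(\theta,\lambda_0)$, for any $\theta$.

*Sharpness of $\gamma_+$.* Let $f$ be uniform on $m$ cubes of side $r$ with fixed distinct centers, so that $\int f^\alpha=m^qr^p$. For small $r$, the distance between any two cubes is at least $(2\lambda)^{1/p}r$. Every placement then induces a partition, and $\mathbb EL\ge n^\alpha P_n(m,\lambda)\int f^\alpha$. So every valid upper constant is at least $\limsup_nP_n(m,\lambda)$, for any $m$ and $\lambda$.

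The statement about $\hat I_n$ follows from Lemma 2 and from (1), applied to $c$ and to the uniform density. □

**Discussion** The constants $\gamma_+$ and $\gamma_-$ are combinatorial counterparts of subadditivity and superadditivity. Theorem 1 shows that in this form the two properties are necessary as well as sufficient. Either can fail. A cycle through half of the nodes, with the others isolated, has $\gamma_-=0<\gamma_+$. Graphs that are hard to cut into pieces have $\gamma_+=\infty$.

### 4.2 Transitive graphs

A graph is *transitive* if its weight-preserving automorphisms act transitively on the nodes. We exclude the graph with all weights zero. For a graph on $n$ nodes, define

$$\varphi(k)=\min_{1\le|S|\le k}\frac{\partial S}{|S|},\qquad\Psi=\sum_{1\le k\le n/2}k^{-\alpha}\varphi(k).$$

**Theorem 2.** *Let $d\ge2$ and $1-1/d<\alpha<1$. Let $\mathfrak G_n=\{G_n\}$, where $G_n$ is any transitive graph on $n$ nodes. Then $C^{-1}n^\alpha\Psi_n\le\Lambda_n\le Cn^\alpha\Psi_n$, and the following are equivalent.*

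*(a) $L(G_n,\mathbf X_{1:n})/\Lambda_n\to\int f^\alpha$ almost surely for every density $f$ on $[0,1]^d$.*

*(b) $\hat I_n\to I_\alpha(\mathbf X)$ almost surely for every $\mathbf X$ with a density on $\mathbb R^d$.*

*(c) $\sum_{k\le n/2}k^{1-\alpha}\varphi_n(k)=o(n\Psi_n)$.*

*If (c) fails, then for every $B$ there is a piecewise constant copula density for which $\liminf_n\hat I_n\le I_\alpha(\mathbf X)-B$ almost surely.*

Condition (c) says that $k/n\to0$ under the probability weights proportional to $k^{-\alpha}\varphi_n(k)$. Since $\varphi_n$ is nonincreasing, it is equivalent to

$$n^q\varphi_n(\varepsilon n)=o(\Psi_n)\quad\text{for every }\varepsilon\in(0,1/2].\tag{4}$$

Indeed, for large $n$ the sum in (c) lies between $C^{-1}(\varepsilon n)^{1+q}\varphi_n(\varepsilon n)$ and $\varepsilon n\Psi_n+n^{1+q}\varphi_n(\varepsilon n)$.

We again use three lemmas. The first shows that every transitive graph is tame after normalization.

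**Lemma 4.** *Let $G$ be transitive on $n$ nodes.*

*(i) For $1\le k\le n/2$, the nodes can be partitioned into classes of size at most $k$ so that the edges between classes have total weight at most $n\varphi(k)$.*

*(ii) $G$ is $C\Psi$-tame.*

*(iii) $C^{-1}n^\alpha\Psi\le\mathbb EL(G,\mathbf U_{1:n})\le Cn^\alpha\Psi$.*

*Proof.* (i) Let $S$ attain $\varphi(k)$, and let $g_1,g_2,\dots$ be independent uniform automorphisms. Color each node by the first $i$ for which it lies in $g_iS$. Two nodes get different colors with probability at most $n/|S|$ times the probability that $g_1S$ contains exactly one of them. The expected weight between classes is thus at most $(n/|S|)\partial S$.

(ii) By monotonicity, $\Psi$ is comparable to $\sum k^q\varphi(k)$ over the powers of two $k\le n/2$. Take the partitions in (i) for these $k$, and order the nodes lexicographically by class, starting with the largest $k$. If $k$ is the largest value whose partition separates $u$ from $v$, their positions differ by at most $4k$. Hence $A(G)\le Cn\Psi$.

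In an optimal arrangement, charge half the cost of each edge to each endpoint. For an automorphism $g$, the quantity $A(G[S])=A(G[gS])$ is at most the total charge of $gS$. Averaging over $g$ gives $A(G[S])\le|S|A(G)/n$. Finally, every degree equals $\varphi(1)\le\Psi$.

(iii) The upper bound follows from (ii) and Lemma 1. For the lower bound, take a power of two $k\le n/2$ and a uniformly shifted grid of side $h_k=(k/2n)^{1/d}$. By Markov's inequality, on average at least $n/2$ points lie in cells holding at most $k$ points. So the expected weight of the edges of an optimal placement that join different cells is at least $n\varphi(k)/4$. Multiply by $h_k^p$, sum over $k$, and apply (2). □

The next lemma is where symmetry matters most. Two sets of equal size with small boundaries have almost the same cost on every configuration, whatever their shapes.

**Lemma 5.** *Let $G$ be transitive and $M$-tame, let $|S|=|T|=s$, and let $\varepsilon>0$. Put $K_\varepsilon=d^{p/2}e^{1+1/\varepsilon}$. For all points $x_{1:s}$ in $[0,1]^d$,*

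$$L(G[T],x_{1:s})\le L(G[S],x_{1:s})+K_\varepsilon(\partial S+\partial T)+CM(\varepsilon s)^\alpha.$$

*Proof.* Assume $s\ge1$ and set $S_0=S$, $T_0=T$. At step $t$, draw a uniform automorphism $g_t$ and put

$$D_t=T_t\cap g_tS_t,\qquad T_{t+1}=T_t\setminus D_t,\qquad S_{t+1}=S_t\setminus g_t^{-1}D_t.$$

The common size $r_t$ of $S_t$ and $T_t$ decreases by $r_t^2/n$ in conditional mean. Jensen's inequality gives $\mathbb Er_{t+1}\le\mathbb Er_t-(\mathbb Er_t)^2/n$, and so $\mathbb Er_t\le n/t$. Stop at $\tau=\lceil n/(\varepsilon s)\rceil$, when $\mathbb Er_\tau\le\varepsilon s$.

Let $c_t$ be the weight of the edges between $D_t$ and $T_{t+1}$. Each is the image under $g_t$ of an edge leaving $S_t$ whose inner endpoint is mapped into $T_t$. The conditional mean of $c_t$ is therefore at most $(s/n)\partial S_t$. Moreover $\partial T_{t+1}\le\partial T_t+c_t$, and the same bounds hold with $S$ and $T$ exchanged. Thus $\mathbb E(\partial S_t+\partial T_t)\le(1+s/n)^t(\partial S+\partial T)$, and

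$$\sum_{t<\tau}\mathbb Ec_t\le(1+s/n)^\tau(\partial S+\partial T)\le e^{1+1/\varepsilon}(\partial S+\partial T).$$

Take an optimal placement of $G[S]$, and put each $u\in D_t$ on the point occupied by $g_t^{-1}u$. The edges inside the sets $D_t$ cost at most $L(G[S],x_{1:s})$ in total. Place $T_\tau$ on the remaining points at cost at most $CMr_\tau^\alpha$. Every other edge of $G[T]$ is counted in some $c_t$ and has length at most $\sqrt d$. Take expectations. □

It is essential below that $K_\varepsilon$ does not depend on $s/n$.

For the rest of this subsection, rescale the weights so that $\Lambda_n=n^\alpha$. This changes none of (a)–(c). By Lemma 4 the graphs are now $C$-tame, and (4) reads $n\varphi_n(\varepsilon n)=o(n^\alpha)$.

**Lemma 6.** *Assume (c) and fix $m$. Uniformly over sizes $s_1+\dots+s_m=n$, the graph $G_n$ has a partition with $|S_i|=s_i$ and $\sum_i\partial S_i=o(n^\alpha)$.*

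*Proof.* Any set of $r$ nodes can be split into two sets of prescribed sizes by cutting weight at most $Cr^\alpha$. To do so, take a random cyclic interval in its optimal arrangement. An edge whose endpoints are $g$ positions apart is cut with probability at most $2g/r\le2(g/r)^q$, and tameness gives the bound.

Now fill $S_1,\dots,S_m$ in turn with the classes of Lemma 4(i) for $k=\varepsilon n$, splitting a class when it overflows. The total weight cut is at most $n\varphi_n(\varepsilon n)+Cm(\varepsilon n)^\alpha$. Let $n\to\infty$ and then $\varepsilon\to0$. □

*Proof of Theorem 2.* The order of $\Lambda_n$ is Lemma 4(iii), and (a) implies (b) by Lemma 2.

*(c) implies (a).* By Lemma 6, choose for each $s$ a set $T_s$ of $s$ nodes, with $\partial T_s=o(n^\alpha)$ uniformly in $s$. Define

$$b_n(\theta)=(\theta n)^{-\alpha}\,\mathbb EL(G_n[T_N],\mathbf U_{1:N}),\qquad N\sim\mathrm{Bin}(n,\theta).$$

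These numbers are bounded, by Lemma 1. From any subsequence, extract a further one along which $b_n(1/m)\to\beta_m$ for every $m$. We compute $\gamma_\pm$ along it.

By Lemma 5, two sets of equal size with boundaries $o(n^\alpha)$ have costs that differ by $o(n^\alpha)$, uniformly in the points. The partitions of Lemma 6 therefore give $P_n(m,\lambda)\le b_n(1/m)+o(1)$ for each $\lambda$. Hence

$$\gamma_+\le\liminf_m\beta_m.$$

Next apply Lemma 5 to an arbitrary $S$ and to $T=T_N$. This gives

$$F_n(\theta,K_\varepsilon)\ge b_n(\theta)-C\varepsilon^\alpha-o(1).$$

Let $m=\lfloor1/\theta\rfloor$, and couple $N\le N'$ with $N'\sim\mathrm{Bin}(n,1/m)$, so that $\mathbb E(N'-N)\le n/m^2$. Take a partition from Lemma 6 with sizes $N$, $N'-N$ and $n-N'$. Place the first part optimally on $\mathbf U_{1:N}$, and place the second on the next $N'-N$ points by Lemma 1. Their union has boundary $o(n^\alpha)$, so

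$$b_n(1/m)\le b_n(\theta)+Cm^{-\alpha}+o(1).$$

By Theorem 1 we may compute $\gamma_-$ with $\lambda_0=K_\varepsilon$. The last two displays then yield $\gamma_-\ge\liminf_m\beta_m-C\varepsilon^\alpha$ for every $\varepsilon$. Hence $\gamma_+\le\gamma_-$.

Theorem 1 for the uniform density gives $\gamma_-\le1\le\gamma_+$, so both constants equal one. Thus $\mathbb EL(G_n,\mathbf X_{1:n})/n^\alpha\to\int f^\alpha$ along the extracted subsequence. The first subsequence was arbitrary, so the whole sequence converges, and Lemma 2 gives (a).

*Failure of (c).* In this case there are $\varepsilon,c_0>0$ with $n\varphi_n(\varepsilon n)\ge c_0n^\alpha$ for infinitely many $n$. Take $m\ge4$ with $1/m<\varepsilon$. Let the permutation $\sigma$ list the even numbers up to $m$ and then the odd ones, so that $|\sigma(i+1)-\sigma(i)|\ge2$. With $J_i=[(i-1)/m,i/m]$, the cubes $Q_i=J_i\times J_{\sigma(i)}^{d-1}$ are at mutual distance at least $1/m$.

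Place $k$ cubes of side $1/(mk)$ along the diagonal of each $Q_i$, and let $c$ be uniform on their union. This is a copula density with $I_\alpha=(d-1)\log(mk)$.

Almost surely, each $Q_i$ eventually holds at most $\varepsilon n$ points. Every placement then has edges of total weight at least $n\varphi_n(\varepsilon n)/2$ between different cubes. So $L(G_n,\mathbf Z_{1:n})\ge\frac12c_0m^{-p}n^\alpha$ infinitely often. By Lemma 2, $\liminf_n\hat I_n$ is at most a constant that does not depend on $k$. Taking $k$ large proves the last assertion, and shows that (b) implies (c). □

### 4.3 The range of $\alpha$

Tameness and $\gamma_-$ make sense for every $\alpha\in(0,1)$. When $p>1$, however, a long edge can be traded for many short ones, and cuts no longer tell the whole story.

**Proposition 3.** *If $0<\alpha<1-1/d$, there are a tame sequence of weighted cycles and a density $f$ with $\limsup_nn^{-\alpha}\mathbb EL(G_n,\mathbf X_{1:n})<\gamma_-\int f^\alpha$.*

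*Proof.* Let $n=2RK$ with $K\asymp n^\alpha\log n$. Divide the cycle into alternating heavy and light runs of $R$ nodes. An edge has weight 1 if both endpoints are heavy, and weight $t\in(0,1)$ otherwise. These graphs are 2-tame.

Fix $\theta$. A set $S$ with $\partial S\le(\theta n)^\alpha$ consists of $O(n^\alpha/t)$ arcs. Since $Rn^\alpha=o(n)$, it contains at least $|S|/2-o(n)$ edges of weight 1. For a small constant $c_1$ and large $n$, with probability at least $1/2$ we have $N\ge\theta n/2$, and at most $N/4$ of the $N$ uniform points have a neighbor within $c_1N^{-1/d}$. On this event every $S$ pays a constant multiple of $(\theta n)^\alpha$, either through its boundary or through its heavy edges. Hence $\gamma_-\ge c_2>0$, with $c_2$ independent of $t$.

Now let $f=\frac14+\frac34r^{-d}\mathbf 1_{[0,r]^d}$, so that $\int f^\alpha\ge4^{-\alpha}$. By Chernoff bounds, the statements about point counts below hold with probability $1-O(n^{-2})$. On the complement the cost is $O(n)$.

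Place the heavy nodes, in Hilbert curve order, on $n/2$ points of the second mixture component. Their edges cost at most $Cr^pn^\alpha$. List the other points in Hilbert curve order as $y_1,\dots,y_{n/2}$, and let $k=\lceil(\log n)^{1/(p-1)}\rceil$.

For the $i$-th light run, reserve $k$ of these points to lead from the preceding heavy run to within $O(1/k)$ of $y_{iR}$, in steps of length $O(1/k)$. Reserve $k$ more to lead from there to the next heavy run. This is possible because $2kK=n^{\alpha+o(1)}$, while every ball of radius $1/k$ centered in the cube holds $n^{1-o(1)}$ of the $y_j$.

Divide the unreserved points, in order, into $K$ groups of size $R-2k$. The indices in group $i$ are within $R+2kK$ of $iR$. The Hilbert curve is Hölder continuous and measure preserving, and the $y_j$ include the uniform component, so this group lies within $1/k$ of $y_{iR}$.

Send the $i$-th light run out along its reserved points, through group $i$, and back. The light edges cost at most $Ct(n^\alpha+Kk^{1-p})\le Ctn^\alpha$. The total is at most $C(r^p+t)n^\alpha$, and it remains to take $r$ and $t$ small. □

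## 5 Examples

Throughout this section $1-1/d<\alpha<1$.

### 5.1 Tori and grids

Let $G_n=\mathbb Z_a^m$ with $m$ fixed and $n=a^m$. Here $\varphi_n(k)\asymp k^{-1/m}$ for $k\le n/2$ (Bollobás and Leader, 1991). Theorem 2 gives three regimes.

| Order | Size of $\Lambda_n$ | Consistent for every density? |
|---|---|---|
| $\alpha>1-1/m$ | $n^\alpha$ | yes |
| $\alpha=1-1/m$ | $n^\alpha\log n$ | yes |
| $\alpha<1-1/m$ | $n^{1-1/m}$ | no |

In the first regime the classical form of the limit holds. The case $m=1$ is the traveling salesman problem.

**Corollary 4.** *If $\max(1-1/d,\,1-1/m)<\alpha<1$, then (1) holds for the tori $\mathbb Z_a^m$ and the grids $\{1,\dots,a\}^m$, for every density on $[0,1]^d$, with a common constant $\gamma\in(0,\infty)$.*

*Proof.* The grid and the torus differ in $O(a^{m-1})=o(n^\alpha)$ edges. By Theorem 2, it suffices to show that $u(a)=\Lambda_n/n^\alpha$ converges for the tori.

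Let $k\in\{2,3\}$ and $b=\lfloor a/k^d\rfloor\ge3$. Apart from $O(a^{m-1})$ nodes and edges, the torus consists of $k^{dm}$ grids of side $b$. Divide the unit cube into $k^{dm}$ cubes of side $k^{-m}$. By moving $O(\sqrt n+a^{m-1})$ points on average, we can supply each cube with $b^m$ independent uniform points. Placing one grid in each cube gives $u(a)\le u(b)+O(a^{-\kappa})$ for some $\kappa>0$.

Ratios of consecutive numbers of the form $2^i3^j$ tend to one. So for fixed $b$, every large $a$ satisfies $b=\lfloor a/(2^i3^j)^d\rfloor$ for some $i,j$. Iterating the inequality gives $\limsup_au(a)\le u(b)+O(b^{-\kappa})$. Take the lower limit in $b$. □

### 5.2 Graphs of large degree and expanders

*Powers of the cycle.* Join nodes at cyclic distance at most $r<n/2$. Then $\varphi_n(k)\ge r$ for $k\le r$, so $\Psi_n\ge r^{2-\alpha}/C$. Arcs give $\varphi_n(\varepsilon n)\le Cr^2/(\varepsilon n)$, so (4) holds if $r=o(n)$. If instead $r\ge\varepsilon n$ infinitely often, then for those $n$ we have $\varphi_n(\varepsilon n)\ge r$ and $\Psi_n\le Crn^q$, so (4) fails. The estimator is thus consistent for every density exactly when $r=o(n)$.

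*Disjoint copies.* If $G_n$ consists of a diverging number of copies of any transitive graph, which may change with $n$, then eventually $\varphi_n(\varepsilon n)=0$ and the estimator is consistent. For cliques, this says that min-sum clustering into equal clusters of size $2\le r=o(n)$ estimates Rényi information.

*Hypercubes and expanders.* For the hypercube, $\varphi_n(k)\asymp\log(n/k)$ for $k\le n/2$ (Harper, 1964). For transitive expanders, $\varphi_n(k)$ is comparable to the degree. In both cases $\Psi_n\asymp n^q\varphi_n(n/2)$, so the asymptotic error is unbounded over copulas.

## 6 Discussion and conclusion

For $1-1/d<\alpha<1$, a transitive graph measures Rényi entropy and information precisely when its cuts into macroscopic pieces are negligible compared with its total cost. Its local structure affects only the calibration. For general tame systems one more thing can go wrong, namely that a fragment is cheaper than the whole, and Theorem 1 shows that nothing else can.

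Several questions remain open. We do not know whether Theorem 1 holds at $\alpha=1-1/d$, the case of ordinary Euclidean length, or what replaces Theorem 2 for $\alpha\le1-1/d$. For systems that are not transitive, we proved that $\gamma_-=\gamma_+$ is necessary for estimating entropy, but not that it is necessary when only copula densities are allowed. We give no rates of convergence. Finally, computing $L$ is a quadratic assignment problem and is hard in general. It would be useful to know which of the consistent graphs admit fast near-optimal placements.
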